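# Variance Estimation in High-Dimensional Linear Models with Exchangeable Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the residual variance in a linear model with fixed, unstructured coefficients, when the number of predictors $p$ is proportional to the sample size $n$. Dicker & Erdogdu (2016) used the rotational invariance of a Gaussian design to reduce this problem to a random-effects model. They left open whether a smaller symmetry group, such as the permutations, could take its place. We show that exchangeable columns suffice for estimation at rate $n^{-1/2}\log n$, uniformly over coefficient vectors of bounded norm. The only other design condition is that the Gaussian random-effects information matrix be nondegenerate. No independence, moment or sparsity assumptions are made, and exchangeability within finitely many blocks is enough. The random-effects maximum likelihood estimator can be inconsistent in this setting. We also determine exactly which groups of orthogonal matrices guarantee consistent estimation: those whose action on traceless symmetric matrices is weakly mixing.

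## 1 INTRODUCTION

The residual variance of a linear model enters standard errors, risk estimates, tuning rules and measures of heritability (Yang et al., 2010). When $p\ge n$ it cannot be read off the least squares residuals, and something must be assumed about the coefficients $\boldsymbol\beta$ or the design $X$.

Dicker & Erdogdu (2016) observed that symmetry of $X$ can serve this purpose. If the law of $X$ is rotation invariant, then a fixed $\boldsymbol\beta$ behaves like a random effect, and the random-effects maximum likelihood estimator (MLE) applies. They proposed studying invariance under a subset of the orthogonal group, especially the permutation matrices. This paper gives three answers.

(i) Under permutation invariance the MLE can be inconsistent, as can every estimator that depends only on $(\mathbf y,XX^\top)$ (Proposition 1).

(ii) A different estimator attains the parametric rate, up to one logarithm, for every nondegenerate exchangeable design and every $\boldsymbol\beta$ of bounded norm (Theorem 1).

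(iii) For a general group, invariance guarantees consistent estimation if and only if a mixing coefficient of the group tends to zero (Theorem 2).

The difficulty is that a random rotation spreads out every $\boldsymbol\beta$, whereas a random permutation does not. If $\boldsymbol\beta$ has $k$ equal nonzero entries, the usual error bounds are $k^{-1/2}$ for quadratic forms and $k\log(p)/n$ for sparse regression. Near $k=n^{2/3}$, neither is better than $n^{-1/3}$. Our proof instead rests on a distributional identity for tensors, which eliminates the unknown distribution of the coefficients exactly.

### 1.1 Related Work

For sparse $\boldsymbol\beta$, penalized regression gives good variance estimators (e.g. Sun & Zhang, 2012). For unstructured fixed $\boldsymbol\beta$, the main results assume independent rows, usually Gaussian (Bayati et al., 2013; Dicker, 2014; Janson et al., 2017; Kong & Valiant, 2018; Verzelen & Gassiat, 2018). Hu & Li (2022) extended the theory of the MLE to designs with independent, symmetric, sub-Gaussian entries. Their limit theorem requires $\|\boldsymbol\beta\|_\infty=o(p^{-1/4})$.

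Results for random effects restrict the tails of the effects (Jiang, 1996; Jiang et al., 2016). The closest to ours is Proposition 2 of Dicker & Erdogdu (2017). It allows a general design and dependent effects, provided that the effects can be tightly coupled to independent sub-Gaussian ones. Fan et al. (2026) treat general designs with sub-Gaussian priors. Azriel et al. (2025) show that a kurtosis condition on the effects is essential for standard summary-statistic estimators of heritability. Theorem 1 shows that, for the residual variance, such conditions are not intrinsic to the problem.

Our proofs borrow several known tools, which are credited where they appear.

### 1.2 Overview of the Paper

Section 2 states the assumptions and shows how the MLE fails. Section 3 couples the model to a random-effects model and derives the tensor identity. Section 4 constructs the estimator and proves its rate. General groups are treated in Section 5, and Section 6 discusses limitations.

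## 2 PRELIMINARIES

We observe $(\mathbf y,X)$, where $X$ is $n\times p$, $n\ge2$, and

$$\mathbf y=X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N(0,\sigma_0^2I)\ \text{ independent of }X.\tag{1}$$

The vector $\boldsymbol\beta$ is non-random. The law of $X$ is unknown, except that

$$XU\overset{\mathscr D}=X\quad\text{for all }U\in G,\tag{2}$$

where $G$ is a given closed group of orthogonal matrices. Until Section 5, $X=(X_1,\dots,X_K)$ is divided into blocks of $p_1,\dots,p_K$ columns, and $G$ consists of the permutations within blocks. The case $K=1$ is ordinary exchangeability.

Put $\Omega=I+XX^\top/p$ and

$$A_0=\Omega^{-1/2},\qquad A_k=p^{-1/2}\Omega^{-1/2}X_k,\qquad A=(A_1,\dots,A_K),\qquad W_k=A_kA_k^\top .$$

Since $W_0+\dots+W_K=I$, all of $A$, $A_k$ and $W_k$ have operator norm at most 1. Define

$$\mathcal I(X)=\{n^{-1}\operatorname{tr}(W_kW_l)\}_{0\le k,l\le K}.$$

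Then $n\mathcal I/2$ is the Fisher information of the random-effects model $\mathbf y\sim N(0,\sigma^2I+\sum_k\tau_k^2X_kX_k^\top/p)$ when all the variance components equal 1. For a known constant $\kappa\ge1$, we assume

$$p\le\kappa n,\qquad \det\mathcal I(X)\ge1/\kappa\ \text{ a.s.},\qquad \|\boldsymbol\beta\|^2\le\kappa,\qquad\sigma_0^2\le\kappa.\tag{3}$$

Positive constants $c,C$ depend only on $K$ and $\kappa$, and may change from line to line.

For $K=1$, $\det\mathcal I$ is the empirical variance of $s_i/(1+s_i)$, where the $s_i$ are the eigenvalues of $XX^\top/p$. Some such condition is needed, since even the Gaussian random-effects model is unidentified when $XX^\top=pI$. Conditioning on $\{\det\mathcal I\ge1/\kappa\}$ preserves (2), so for asymptotic purposes this event need only have probability tending to one.

Subject to (3), the assumptions cover iid columns with any law on $\mathbb R^n$, and hence arbitrary dependence between subjects. They also cover any fixed matrix whose columns are randomly labelled.

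**Proposition 1.** *Let $K=1$ and let $n=p$ be even. There are designs satisfying (2)–(3), with $\kappa=45$, for which no function of $(\mathbf y,XX^\top)$ is consistent for $\sigma_0^2$ at all 2-sparse $\boldsymbol\beta$ and all $\sigma_0^2$ allowed by (3).*

*Proof.* Let $X=p^{1/2}O\Lambda\Pi$, where $\Lambda=\operatorname{diag}(I_{n/2},2I_{n/2})$, $O$ is a uniform orthogonal matrix and $\Pi$ is an independent uniform permutation. Then $\det\mathcal I=9/400$. Let $\beta_j=0$ for $j>2$, and compare the values $(1,1/2,1/8)$ and $(2,0,0)$ of $(\sigma_0^2,\beta_1^2,\beta_2^2)$.

With probability at least $1/4$, $\Pi$ sends coordinate 1 to the first half and coordinate 2 to the second. Condition on this event and on $XX^\top$. The components of $\mathbf y$ in the two eigenspaces of $XX^\top$ are then independent and spherically symmetric.

Under the first parameter value, each squared length is noncentral $\chi^2_{n/2}(n/2)$. It equals $n+O_P(n^{1/2})$ and has density at most $Cn^{-1/2}$. Under the second, each is $2\chi^2_{n/2}$, whose density on $[n-tn^{1/2},n+tn^{1/2}]$ is at least $c_tn^{-1/2}$ for fixed $t$ and large $n$. The first conditional law is therefore contiguous to the second. An estimator that tends to 2 under the second also does so under the first. ∎

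Proposition 1 applies to the MLE, to the moment estimator of Dicker (2014), and to EigenPrism (Janson et al., 2017).

## 3 A COUPLING ARGUMENT

### 3.1 From Fixed Effects to Independent Effects

Draw an independent $\Pi$ uniformly from $G$. By (2), $X\Pi$ is independent of $\Pi$, and $\mathbf y=(X\Pi)(\Pi^\top\boldsymbol\beta)+\boldsymbol\epsilon$. We replace $X$ by $X\Pi$ and condition on it. The design is now fixed, and the coefficients are uniformly permuted within blocks.

Hadamard's inequality gives $1/\kappa\le\det\mathcal I\le\mathcal I_{kk}\le p_k/n$, so $p\le\kappa^2p_k$. Let $\delta\in(0,1]$ be the absolute constant of Lemma 4 below, and put $\mathbf w=\delta\kappa^{-3/2}\Omega^{-1/2}\mathbf y$. Then

$$\mathbf w=\sum_{k=1}^KA_k\Pi_k\mathbf b_k+\sigma A_0\mathbf z,\qquad\mathbf z\sim N(0,I),\tag{4}$$

where the $\Pi_k$ are independent uniform permutations and $\sigma=\delta\kappa^{-3/2}\sigma_0$. The parameter $\theta=(\mathbf b,\sigma)$ lies in

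$$\Theta=\{(\mathbf b,\sigma):\ \|\mathbf b_k\|^2\le\delta^2p_k\text{ for all }k,\ 0\le\sigma\le1\}.$$

Write $P_\theta$ for the law of (4). Write $Q_\theta$ for the random-effects law in which each $\Pi_k\mathbf b_k$ is replaced by an iid sample $\mathbf b_k^*$ from the empirical distribution $\mu_k$ of $\mathbf b_k$. We abbreviate $\int g\,dQ_\theta$ to $Q_\theta g$.

Let $\boldsymbol\xi\in\mathbb R^p$ have iid entries with density proportional to $\{\sin(x/4)/x\}^4$. This density has finite variance and an integrable derivative, and its characteristic function $\phi$ vanishes outside $[-1,1]$.

Let $\lambda\ge6$ be a constant, to be fixed in Lemma 3. Define $\mathcal G$ as the class of functions $g(\mathbf w)=\mathbb Eg_0(\mathbf w+A\boldsymbol\xi)$, where $g_0$ is bounded, is $\lambda n^{1/2}$-Lipschitz, and satisfies

$$|g_0(\mathbf w+t\mathbf a)-g_0(\mathbf w)|\le\lambda\quad\text{for all }\mathbf w,\text{ all }t\in\mathbb R\text{ and all columns }\mathbf a\text{ of }A.\tag{5}$$

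**Lemma 1.** *Let $g\in\mathcal G$ and $\mathbf w\sim P_\theta$. If $\theta'\in\Theta$ differs from $\theta$ by at most $n^{-1/2}$ in each coordinate, then*

$$\mathbb E\exp\big[\{g(\mathbf w)-Q_{\theta'}g\}^2/(Cn)\big]\le2.$$

*Proof.* The function $g$ inherits (5) and the Lipschitz bound. In particular, a transposition changes $\mathbb E\{g(\mathbf w)\mid\Pi_1,\dots,\Pi_K\}$ by at most $2\lambda$. Apply Gaussian concentration in $\mathbf z$, and Azuma's inequality to the martingale that reveals the permutations one value at a time (Maurey, 1979). It follows that $g(\mathbf w)-P_\theta g$ is sub-Gaussian with variance proxy $Cn$. It remains to prove that $|P_\theta g-Q_{\theta'}g|\le Cn^{1/2}$.

Put $\psi(\mathbf b)=P_{(\mathbf b,\sigma)}g$ for $\mathbf b\in\mathbb R^p$, so that $Q_\theta g=\mathbb E\psi(\mathbf b^*)$. By (5), changing one entry of $\mathbf b$ from $x$ to $x'$ changes $\psi$ by at most

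$$\lambda\,d_{\rm TV}(x+\xi_1,x'+\xi_1)\le C\min(1,|x-x'|).$$

Also, $Q_\theta g$ is $\lambda n$-Lipschitz in $\sigma$. Hence $|Q_\theta g-Q_{\theta'}g|\le Cn^{1/2}$.

Since $\psi$ is symmetric within blocks, we may match the entries of $\mathbf b_k$ and $\mathbf b_k^*$ optimally. Let $\mu_k^*$ be the empirical distribution of $\mathbf b_k^*$. Kantorovich duality gives

$$|\psi(\mathbf b)-\psi(\mathbf b^*)|\le C\sum_kp_k\sup_{|u|\le1,\ |u'|\le1}\int u\,d(\mu_k^*-\mu_k).$$

Following Giné & Zinn (1986), split the line into unit intervals. On $[m,m+1)$ write $u(x)=u(m)+\int_m^{m+1}u'(s)1\{x>s\}\,ds$. Every Borel set $B$ satisfies $\mathbb E|\mu_k^*(B)-\mu_k(B)|\le\{\mu_k(B)/p_k\}^{1/2}$, so the expected supremum is at most

$$2p_k^{-1/2}\sum_{m\in\mathbb Z}\mu_k([m,m+1))^{1/2}\le Cp_k^{-1/2}.$$

The last step uses Cauchy–Schwarz and $\int x^2d\mu_k\le1$. ∎

### 3.2 Eliminating the Distribution of the Effects

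The idea is easiest to see when $K=1$. Arrange $p$ independent draws from $Q_\theta$ as the columns of a matrix $AB+\sigma A_0E$, and multiply on the right by $A^\top$. The signal becomes $ABA^\top$. It has the same law as its transpose, whatever the distribution of the iid entries of $B$. The noise $\sigma A_0EA^\top$ lacks this symmetry.

This is loosely analogous to the cross-relation method of blind channel identification (Xu et al., 1995). The independent draws are only a device for building test functions. The estimator uses a single observation.

For general $K$, we work in $(\mathbb R^n)^{\otimes(K+1)}$, which has dimension $d=n^{K+1}$. Permutations $\tau$ of $\{0,\dots,K\}$ act orthogonally on this space by permuting the factors. Let $\mathbf a_{k,j}$ be column $j$ of $A_k$. For $\alpha=(\tau,j_1,\dots,j_K)$, define the contraction

$$L_\alpha\mathbf w=\tau(\mathbf w\otimes\mathbf a_{1,j_1}\otimes\dots\otimes\mathbf a_{K,j_K}).$$

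There are $N=(K+1)!\,p_1\cdots p_K\le Cn^K$ indices. Number them $1,\dots,N$, listing those with even $\tau$ first. In *configuration* $(\theta_1,\theta_2)$, the vectors $\mathbf w_\alpha$ are independent, with law $Q_{\theta_1}$ for even $\tau$ and $Q_{\theta_2}$ for odd $\tau$.

Define the symmetric operator

$$D=\sum_\tau\operatorname{sgn}(\tau)\,\tau(W_0\otimes\dots\otimes W_K)\tau^{-1}.$$

The triangle inequality and the Leibniz formula for determinants give

$$\|D\|\le(K+1)!,\qquad\operatorname{tr}D=0,\qquad\operatorname{tr}D^2=(K+1)!\,d\det\mathcal I.\tag{6}$$

**Lemma 2.** *Let $\theta=(\mathbf b,\sigma)$ and $\theta^\circ=(\mathbf 0,\sigma')$ belong to $\Theta$. In configurations $(\theta,\theta^\circ)$ and $(\theta^\circ,\theta)$, the tensor $\sum_\alpha L_\alpha\mathbf w_\alpha$ is distributed as $S+Y_+$ and $S+Y_-$, respectively. Here $S,Y_+,Y_-$ are independent, $\mathbb E\|S\|^2\le Cd$, and $Y_\pm$ are centered Gaussian with $\|\operatorname{Cov}Y_\pm\|\le C$ and*

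$$\operatorname{Cov}Y_+-\operatorname{Cov}Y_-=(\sigma^2-\sigma'^2)D.$$

*Proof.* Fix a $\tau$ that is assigned the parameter $\theta$, and sum over $j_1,\dots,j_K$. The effects in block $k$ contribute $\tau T_k$, where

$$T_k=(A_k\otimes A_1\otimes\dots\otimes A_K)B$$

and $B$ is a $p_k\times p_1\times\dots\times p_K$ array with iid entries from $\mu_k$. We have $\mathbb E\|T_k\|^2\le\mathbb E\|B\|^2\le Cd$.

Exchanging factors $0$ and $k$ preserves the law of $B$, and hence that of $T_k$. The map $\tau\mapsto\tau\circ(0\ k)$ is a bijection between even and odd permutations, and the contributions of different pairs $(\tau,k)$ are independent. The total contribution $S$ of the effects thus has the same law in both configurations.

The errors belonging to $\tau$ contribute a Gaussian tensor with covariance $\tau(W_0\otimes\dots\otimes W_K)\tau^{-1}$, multiplied by $\sigma^2$ or $\sigma'^2$. Summing over $\tau$ completes the proof. ∎

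## 4 RATE OF CONVERGENCE

### 4.1 Main Result

**Theorem 1.** *There is an estimator $\hat\sigma_0^2(\mathbf y,X)$, depending only on $\kappa$ and the blocks, with the following property. If (1)–(3) hold and $G$ is the group of permutations within blocks, then*

$$\mathbb P\left\{|\hat\sigma_0^2-\sigma_0^2|>C\,\frac{\log n+t}{n^{1/2}}\right\}\le e^{-t^2}\qquad\text{for all }t\ge0.$$

The rate is optimal up to the logarithm, since $n^{-1/2}$ cannot be improved even when $\boldsymbol\beta$ is known. There are two immediate consequences.

*Random effects.* The proof uses only (4). Conditioning on the values in each block, the same bound therefore holds for a fixed design and any independent random $\boldsymbol\beta$ that is exchangeable within blocks, subject to (3).

*Heritability.* Let $r_0^2=\|X\boldsymbol\beta\|^2/(\|X\boldsymbol\beta\|^2+n\sigma_0^2)$ be the realized proportion of explained variation, and let $\hat r^2=1-n\hat\sigma_0^2/\|\mathbf y\|^2$. Given $X$, the ratio $\|\mathbf y\|^2/(\|X\boldsymbol\beta\|^2+n\sigma_0^2)$ has mean 1 and variance at most $2/n$. If $\sigma_0^2\ge1/\kappa$, it follows that $\hat r^2-r_0^2=O_P(n^{-1/2}\log n)$.

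The proof has three steps. We first find a function of tensors that detects the asymmetry in Lemma 2 and gives each coefficient bounded influence. We then convert it into a small family of test functions of one observation. Finally, we apply a minimum distance rule.

### 4.2 Detecting the Asymmetry

Put $M=2I+D/(K+1)!$ and $\|Z\|_M^2=\langle Z,MZ\rangle$. By (6),

$$I\preceq M\preceq3I,\qquad\operatorname{tr}(MD)\ge d/\kappa.$$

An *atom* is a tensor product of $K+1$ columns of the matrix $(I_n,A)$. There are at most $(n+p)^{K+1}\le Cd$ atoms. For a set $T$ of atoms, let $\mathsf P_T$ be the $M$-orthogonal projection onto its span. We use the optimal value of a model selection criterion (cf. Birgé & Massart, 2001),

$$f(Z)=\min_T\left\{\tfrac12\|Z-\mathsf P_TZ\|_M^2+\lambda|T|\right\}.$$

Adding a linear combination of $m$ atoms to $Z$ changes $f$ by at most $\lambda m$. For any $Z$ and $\alpha$, the function

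$$g_0(\mathbf w)=f(Z+L_\alpha\mathbf w)-f(Z)\tag{7}$$

therefore satisfies (5) and has oscillation at most $\lambda n$. It is a minimum of finitely many quadratics with Hessians at most $3I$. If one of them is active at $\mathbf w$ with gradient $\mathbf v$, then $g_0(\mathbf w-\mathbf v/3)\le g_0(\mathbf w)-\|\mathbf v\|^2/6$. This forces $\|\mathbf v\|^2\le6\lambda n\le\lambda^2n$. Thus (7) meets all the requirements on $g_0$ in the definition of $\mathcal G$.

Now let

$$Z=\sum_\alpha L_\alpha\{\mathbf w_\alpha+A(\boldsymbol\xi_\alpha+\boldsymbol\zeta_\alpha)\}+E.\tag{8}$$

Here the $\boldsymbol\xi_\alpha$ are iid copies of $\boldsymbol\xi$, and $E$ is a standard Gaussian tensor. The array $(\boldsymbol\zeta_\alpha)$ will be chosen in Section 4.3. For now we require only that each of its entries be nonzero with probability at most $1/\lambda$. The four collections $(\mathbf w_\alpha)$, $(\boldsymbol\xi_\alpha)$, $(\boldsymbol\zeta_\alpha)$ and $E$ are independent.

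Write $F(\theta_1,\theta_2)=\mathbb Ef(Z)$ in configuration $(\theta_1,\theta_2)$.

**Lemma 3.** *There is a $\lambda=\lambda(K,\kappa)\ge6$ such that, for $\theta$ and $\theta^\circ$ as in Lemma 2,*

$$|F(\theta,\theta^\circ)-F(\theta^\circ,\theta)|\ge\frac d{4\kappa}|\sigma^2-\sigma'^2|.$$

*Proof.* Constants in this proof do not depend on $\lambda$. Put $S_0=\sum_\alpha L_\alpha A\boldsymbol\zeta_\alpha$ and $S_1=S+\sum_\alpha L_\alpha A\boldsymbol\xi_\alpha$. Then $\mathbb E\|S_1\|^2\le Cd$, and $S_0$ lies in the span of a set $T_0$ of atoms with $\mathbb E|T_0|\le Np/\lambda\le Cd/\lambda$. Interpolate between the two configurations by

$$Z_u=S_0+S_1+u^{1/2}Y_++(1-u)^{1/2}Y_-+E,\qquad0\le u\le1.$$

Using $T_0$ in the definition of $f$ gives

$$0\le f(Z_u)\le R:=\tfrac12\|Z_u-S_0\|_M^2+\lambda|T_0|,\qquad\mathbb ER\le Cd.\tag{9}$$

Write $f=\frac12\|\cdot\|_M^2-h$, where $h(Z)=\max_T\{\frac12\|\mathsf P_TZ\|_M^2-\lambda|T|\}$ is convex. Let $\mathbb E'$ denote expectation given $(S_0,S_1)$. The Hessian $H_u$ of $x\mapsto\mathbb E'h(Z_u+x)$ at $x=0$ is positive semidefinite. Differentiating the Gaussian density and using Lemma 2,

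$$\frac{d}{du}\mathbb E'f(Z_u)=\frac{\sigma^2-\sigma'^2}2\{\operatorname{tr}(DM)-\operatorname{tr}(DH_u)\}.\tag{10}$$

Since $|\operatorname{tr}(DH_u)|\le(K+1)!\operatorname{tr}H_u$, it suffices to make $\mathbb E\operatorname{tr}H_u$ small.

Let $\hat T$ attain the minimum at $Z_u$. Almost surely $\nabla h(Z_u)=M\mathsf P_{\hat T}Z_u$. Gaussian integration by parts in $E$ (Stein, 1981) gives

$$\operatorname{tr}H_u=\mathbb E'\langle E,\nabla h(Z_u)\rangle=\mathbb E'\langle E,V\rangle,\qquad V=M(\mathsf P_{\hat T}Z_u-S_0).$$

By (9), both $\mathsf P_{\hat T}Z_u$ and $S_0$ are within $M$-distance $(2R)^{1/2}$ of $Z_u$, so $\|V\|^2\le24R$. Moreover, $V\in M\operatorname{span}(\hat T\cup T_0)$ and $|\hat T\cup T_0|\le2R/\lambda$.

Let $\chi_T$ be the squared length of the Euclidean projection of $E$ onto $M\operatorname{span}T$. For fixed $T$ we have $\mathbb Ee^{\chi_T/4}\le e^{|T|}$. By Jensen's inequality,

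$$\mathbb E\max_T\{\chi_T/4-|T|\log(e\lambda)\}\le\log\sum_T\lambda^{-|T|}\le Cd/\lambda.$$

Hence $\mathbb E\chi_{\hat T\cup T_0}\le Cd\log(e\lambda)/\lambda$, and Cauchy–Schwarz yields

$$\mathbb E\operatorname{tr}H_u\le Cd\{\log(e\lambda)/\lambda\}^{1/2}.$$

Choose $\lambda$ so that $(K+1)!$ times this bound is at most $d/(2\kappa)$. Integrating (10) over $u$ and taking expectations proves the lemma. ∎

### 4.3 A Small Family of Test Functions

Replacing the $\mathbf w_\alpha$ one at a time will give a function in $\mathcal G$ that separates $Q_\theta$ from $Q_{\theta'}$. That function depends on the effect distributions, and there are too many of these for a union bound. We choose the $\boldsymbol\zeta_\alpha$ so as to hide the dependence.

The first ingredient is a signed Lévy representation, obtained by the usual Wiener algebra argument (cf. Lindner et al., 2018).

**Lemma 4.** *There is an absolute $\delta\in(0,1]$ with the following property. For every distribution $\mu$ with $\int x^2d\mu\le\delta^2$, there are real numbers $\nu_\mu(m)$, $m\in\mathbb Z\setminus\{0\}$, such that $\sum_mm^2|\nu_\mu(m)|\le1$ and*

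$$\int e^{itx}d\mu(x)=\exp\Big\{\sum_m\nu_\mu(m)(e^{imt}-1)\Big\}\qquad\text{for }|t|\le1.$$

*Proof.* The functions $\sum_{m\in\mathbb Z}c_me^{imt}$ on $[-\pi,\pi]$ with real $c_m$ and finite norm $\sum_m(1+|m|)^2|c_m|$ form a Banach algebra. Fix a smooth, real, even function $\varphi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$.

The Fourier coefficients of $\varphi(t)(e^{itx}-1)$ are $\hat\varphi(m-x)-\hat\varphi(m)$, where $\hat\varphi(s)=(2\pi)^{-1}\int\varphi(t)e^{-ist}dt$ is a real Schwartz function. Its norm is at most an absolute constant times $|x|+x^2$. For $|x|\le1$ this follows from the mean value theorem, and for $|x|>1$ from $1+|m|\le(1+|x|)(1+|m-x|)$.

For small $\delta$, the function $u(t)=\varphi(t)\int(e^{itx}-1)\,d\mu(x)$ thus has norm at most $1/2$. The power series for $\log(1+u)$ converges to an element of norm at most $\log2$ that vanishes at $t=0$. Take $\nu_\mu(m)$ to be its coefficients. ∎

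The second ingredient is the dyadic Laplace noise used for differentially private counting (Dwork et al., 2010; Chan et al., 2011). Put $\ell=\lceil\log_2N\rceil+1\le C\log n$. Each index $\alpha$ lies in $\ell$ dyadic subintervals $J$ of $\{1,\dots,2^{\ell-1}\}$.

For each such $J$, each block $k$ and each $m\ne0$, let $\eta(J,k,m)$ be independent with density proportional to $\exp(-C_1\ell m^2|x|)$. Set

$$\omega_{\alpha,k,m}(\eta)=\frac{|m|^{-3/2}}{12\lambda}+\sum_{J\ni\alpha}\eta(J,k,m).$$

Let $\mathcal E$ be the event that $0\le\omega_{\alpha,k,m}\le|m|^{-3/2}/(6\lambda)$ for all $\alpha,k,m$. By Chernoff's bound,

$$\mathbb P(\mathcal E^c)\le2KN(4/3)^\ell\sum_{m\ne0}\exp\{-C_1\ell|m|^{1/2}/(24\lambda)\}\le1/2$$

for a large enough constant $C_1$.

Draw $\eta$ conditionally on $\mathcal E$. Given $\eta$, let all entries of all the $\boldsymbol\zeta_\alpha$ be independent. An entry of $\boldsymbol\zeta_\alpha$ in block $k$ is compound Poisson, with jumps of size $m$ at intensity $\omega_{\alpha,k,m}(\eta)$. Since $\sum_{m\neq0}|m|^{-3/2}<6$, it is nonzero with probability at most $1/\lambda$, as required.

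Let $\Theta_n$ be the finite set of points of $\Theta$ whose coordinates all lie in $n^{-1/2}\mathbb Z$.

**Lemma 5.** *There are a probability measure $\rho$ and a measurable family of functions $g_x\in\mathcal G$ with the following property. For all $\theta=(\mathbf b,\sigma)$ and $\theta'=(\mathbf b',\sigma')$ in $\Theta_n$, there is a probability measure $\rho_{\theta\theta'}\le e^{C\log^2n}\rho$ such that $g_{\theta\theta'}=\int g_x\,d\rho_{\theta\theta'}(x)$ satisfies*

$$|Q_\theta g_{\theta\theta'}-Q_{\theta'}g_{\theta\theta'}|\ge cn|\sigma^2-\sigma'^2|.\tag{11}$$

*Proof.* Let $\theta^\circ=(\mathbf 0,\sigma')$. Lemma 2 gives $F(\theta',\theta^\circ)=F(\theta^\circ,\theta')$. By Lemma 3,

$$|F(\theta,\theta^\circ)-F(\theta',\theta^\circ)|+|F(\theta^\circ,\theta)-F(\theta^\circ,\theta')|\ge\frac d{4\kappa}|\sigma^2-\sigma'^2|.$$

In each difference, change the laws of the $\mathbf w_\alpha$ from $Q_\theta$ to $Q_{\theta'}$ one at a time, in increasing order of $\alpha$. There are $N$ steps in all. Let $\alpha$ be the first step at which the absolute change in $\mathbb Ef(Z)$ is largest, and define

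$$g_{\theta\theta'}(\mathbf w)=\mathbb E\{f(Z^-+L_\alpha\mathbf w)-f(Z^-)\},\qquad Z^-=Z-L_\alpha\mathbf w_\alpha.\tag{12}$$

Here each $\mathbf w_\gamma$, $\gamma\ne\alpha$, has the law $Q_{\theta_\gamma}$ that it has at this step. Since $d/N\ge cn$, (11) holds.

It remains to represent (12) as a mixture. The set $\{1,\dots,N\}\setminus\{\alpha\}$ splits into at most three intervals on which $\theta_\gamma$ is constant. It therefore splits into at most $6\ell$ dyadic intervals $J$ with the same property. For each of these, put $v(J,k,m)=\nu_\mu(m)$, where $\mu$ is the block-$k$ effect distribution used on $J$. Put $v(J,k,m)=0$ for all other $J$.

Condition on $\eta$. For $\gamma\ne\alpha$, the vector multiplying $A$ in term $\gamma$ of (8) is $\mathbf b_\gamma^*+\boldsymbol\xi_\gamma+\boldsymbol\zeta_\gamma$, where $\mathbf b^*_\gamma$ holds the effects in $\mathbf w_\gamma$. Its entries are independent. By Lemma 4 and the support of $\phi$, those in block $k$ have characteristic function

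$$\phi(t)\exp\Big\{\sum_m\omega_{\gamma,k,m}(\eta+v)(e^{imt}-1)\Big\},\qquad t\in\mathbb R.$$

The same formula with $\gamma=\alpha$ describes $\boldsymbol\xi_\alpha+\boldsymbol\zeta_\alpha$, because $v$ vanishes on intervals containing $\alpha$.

The conditional law of $Z^-$ is thus determined by

$$x=(\alpha,\sigma,\sigma',\eta+v),$$

with no further dependence on $\mathbf b$ or $\mathbf b'$. Let $g_x$ be (12) computed under this conditional law. The definitions arising from the finitely many pairs $(\theta,\theta')$ agree wherever they overlap, and we set $g_x=0$ for all other $x$. By the properties of (7) and the presence of $\boldsymbol\xi_\alpha$, every $g_x$ belongs to $\mathcal G$.

Let $\rho_{\theta\theta'}$ be the law of $x$. Let $\rho$ be the product of the uniform law on the at most $N(n^{1/2}+1)^2$ triples $(\alpha,\sigma,\sigma')$ and the unconditioned law of $\eta$. Conditioning on $\mathcal E$ increases the probability of any event by a factor of at most 2. Translating the product Laplace law by $v$ increases it by a factor of at most

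$$\exp\Big\{C_1\ell\sum_{J,k,m}m^2|v(J,k,m)|\Big\}\le\exp(6C_1K\ell^2).$$

Hence $\rho_{\theta\theta'}\le e^{C\log^2n}\rho$. ∎

### 4.4 The Estimator

We use a minimum distance rule in the manner of Yatracos (1985):

$$\hat\theta=(\hat{\mathbf b},\hat\sigma)\in\underset{\theta\in\Theta_n}{\operatorname{argmin}}\ \Delta(\theta),\qquad\Delta(\theta)=\max_{\theta_1,\theta_2\in\Theta_n}|g_{\theta_1\theta_2}(\mathbf w)-Q_\theta g_{\theta_1\theta_2}|.$$

The estimator $\hat\sigma_0^2$ is the average of $\kappa^3\delta^{-2}\hat\sigma^2$ over the auxiliary permutation $\Pi$ of Section 3.1.

*Proof of Theorem 1.* Let $\mathbf w\sim P_\theta$. Round the coordinates of $\theta$ toward zero to obtain $\theta_*=(\mathbf b_*,\sigma_*)\in\Theta_n$. Applying (11) to the pair $(\hat\theta,\theta_*)$ gives

$$cn|\hat\sigma^2-\sigma_*^2|\le\Delta(\hat\theta)+\Delta(\theta_*)\le2\Delta(\theta_*).$$

By Jensen's inequality and Lemma 5,

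$$\exp\left\{\frac{\Delta(\theta_*)^2}{Cn}\right\}\le e^{C\log^2n}\int\exp\left[\frac{\{g_x(\mathbf w)-Q_{\theta_*}g_x\}^2}{Cn}\right]d\rho(x).$$

This is the change of measure familiar from PAC-Bayes bounds (McAllester, 1999). By Lemma 1, the integral has expectation at most 2. Since $|\sigma_*^2-\sigma^2|\le2n^{-1/2}$, we obtain

$$\mathbb E\exp\{n(\hat\sigma^2-\sigma^2)^2/C\}\le e^{C\log^2n}.$$

By convexity, a bound of this form survives rescaling and averaging over $\Pi$. Markov's inequality completes the proof. ∎

## 5 GENERAL SYMMETRY GROUPS

### 5.1 A Necessary and Sufficient Condition

Now take $K=1$, and let $G=G_n$ be any closed group of $p\times p$ orthogonal matrices, where $n\le p=O(n)$. Call the sequence $(G_n)$ *adequate* if, for every $\kappa$, some estimator of $\sigma_0^2$ is consistent uniformly over all designs and parameters satisfying (1)–(3). For $U$ uniform on $G$, define

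$$\operatorname{mix}(G)=\sup\Big\{\mathbb E\big[\{p^{-1}\operatorname{tr}(HU^\top HU)\}^2\big]:\ H=H^\top,\ \operatorname{tr}H=0,\ \|H\|\le1\Big\}.$$

The condition $\operatorname{mix}(G_n)\to0$ is an analogue of weak mixing in ergodic theory.

**Theorem 2.** *The sequence $(G_n)$ is adequate if and only if $\operatorname{mix}(G_n)\to0$.*

*Proof of sufficiency.* We use an energy increment argument, as in regularity lemmas (e.g. Frieze & Kannan, 1999). In this proof, put $\mathbf b=p^{1/2}\boldsymbol\beta$ and

$$\mathbf w=\Omega^{-1/2}\mathbf y=A\mathbf b+\sigma_0A_0\mathbf z.$$

Let $M$ now be the linear combination of $W_0$ and $W_1$ with $\operatorname{tr}(MW_0)=n$ and $\operatorname{tr}(MW_1)=0$. By (3), $\|M\|\le\kappa$. The matrix $H=A^\top MA$ is traceless.

Put $q=\lceil n^{1/2}\rceil$ and $U_1=I$, and draw $U_2,\dots,U_q$ independently and uniformly from $G$. By (2), the designs $XU_1,\dots,XU_q$ are exchangeable. Let $H_i=U_i^\top HU_i$, and for $e\in\{\pm1\}^q$ let $H_e=q^{-1}\sum_ie_iH_i$. Then

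$$\mathbb E\max_e\operatorname{tr}H_e^2\le q^{-2}\sum_{i,i'}\mathbb E|\operatorname{tr}(H_iH_{i'})|\le\kappa^2p\{q^{-1}+\operatorname{mix}(G)^{1/2}\}=o(n).\tag{13}$$

Fix an integer $\ell\ge1$. For each $e$, take the span of the eigenvectors of $H_e$ whose eigenvalues exceed $1/\ell$ in absolute value. Let $\mathcal V_0$ be the collection of these subspaces, and define

$$\mathcal V_{j+1}=\{V+V'+U_i^\top A^\top AU_i(V+V'):\ V,V'\in\mathcal V_j,\ i\le q\}.$$

For $j\le\ell$, we have $\log|\mathcal V_j|=O(q)=o(n)$. By (13), the largest dimension in $\mathcal V_j$ has expectation $o(n)$.

Let $\hat{\mathbf b}_j$ minimize $\|\mathbf w-A\mathbf x\|$ over $\mathbf x\in\bigcup\mathcal V_j$. The estimator is

$$\tilde\sigma^2=\frac1{\ell n}\sum_{j=0}^{\ell-1}(\mathbf w-A\hat{\mathbf b}_j)^\top M(\mathbf w-A\hat{\mathbf b}_j).$$

To analyze it, let $\mathbf b_j$ be the point of $\bigcup\mathcal V_j$ nearest to $\mathbf b$, with ties broken lexicographically. Say $\mathbf b_j\in V_j\in\mathcal V_j$. Put $\mathbf u_j=\mathbf b-\mathbf b_j$ and $\Delta_j=\|\mathbf u_j\|^2-\|\mathbf u_{j+1}\|^2\ge0$. Then $\sum_j\Delta_j\le\|\mathbf b\|^2\le Cn$. By Pythagoras' theorem,

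$$\|\operatorname{proj}_V\mathbf u_j\|^2\le\Delta_j\quad\text{whenever }V_j\subseteq V\in\mathcal V_{j+1}.\tag{14}$$

Every member of $\mathcal V_0$ is contained in such a $V$. Taking $e_i$ to be the sign of $\mathbf u_j^\top H_i\mathbf u_j$, we obtain

$$q^{-1}\sum_i|\mathbf u_j^\top H_i\mathbf u_j|=\mathbf u_j^\top H_e\mathbf u_j\le\|\mathbf b\|^2/\ell+\kappa\Delta_j.$$

The vector $\mathbf u_j$ is a symmetric function of the $q$ designs. Exchangeability therefore gives

$$\mathbb E|\mathbf u_j^\top H\mathbf u_j|\le Cn/\ell+\kappa\,\mathbb E\Delta_j.\tag{15}$$

Next, $\mathbf x_j=\hat{\mathbf b}_j-\mathbf b_j$ lies in $V_j+V'$ for some $V'\in\mathcal V_j$. The least squares property gives

$$\|A\mathbf x_j\|^2\le2\langle\mathbf u_j,A^\top A\mathbf x_j\rangle+2\sigma_0\langle A_0\mathbf z,A\mathbf x_j\rangle.$$

By (14), the first inner product is at most $\Delta_j^{1/2}\|A\mathbf x_j\|$. The second is at most $\chi\|A\mathbf x_j\|$, where $\chi$ is the largest length of a projection of $A_0\mathbf z$ onto a space $A(V+V')$ with $V,V'\in\mathcal V_j$. These spaces are independent of $\mathbf z$, so the chi-squared maximal inequality and the size bounds on $\mathcal V_j$ give $\mathbb E\chi^2=o(n)$. Hence

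$$\mathbb E\|A\mathbf x_j\|^2\le8\,\mathbb E\Delta_j+o(n).\tag{16}$$

Finally, $\mathbf w-A\hat{\mathbf b}_j=\mathbf r_j-A\mathbf x_j$, where $\mathbf r_j=A\mathbf u_j+\sigma_0A_0\mathbf z$. We have $\mathbb E\|\mathbf r_j\|^2\le Cn$, and a conditional variance calculation gives

$$\mathbb E|\mathbf r_j^\top M\mathbf r_j-n\sigma_0^2-\mathbf u_j^\top H\mathbf u_j|\le Cn^{1/2}.$$

Combine this with (15), (16) and Cauchy–Schwarz, and average over $j$. The result is

$$\mathbb E|\tilde\sigma^2-\sigma_0^2|\le C\ell^{-1/2}+o(1),$$

uniformly over the model. Now let $\ell\to\infty$ sufficiently slowly. ∎

*Proof of necessity.* Suppose that $\operatorname{mix}(G_n)>c_0>0$ along a subsequence, and choose $H$ witnessing this. Equip the traceless symmetric matrices with the inner product $\langle\Gamma,\Gamma'\rangle=\operatorname{tr}(\Gamma\Gamma')/p$. The operator

$$\mathcal C\Gamma=\mathbb E\{\langle U^\top HU,\Gamma\rangle\,U^\top HU\}$$

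is positive semidefinite and commutes with conjugation by $G$. It has $\operatorname{tr}\mathcal C\le1$ and $\operatorname{tr}\mathcal C^2>c_0$, so its top eigenvalue exceeds $c_0$. The top eigenspace is therefore $G$-invariant, with an orthonormal basis satisfying

$$\Gamma_1,\dots,\Gamma_r,\qquad r\le1/c_0,\qquad\|\Gamma_i\|\le\|\mathcal C\Gamma_i\|/c_0\le1/c_0.\tag{17}$$

The eigenvalues $s_i$ of $\Sigma=I+c_0\Gamma_1/2$ lie in $[1/2,3/2]$ and have empirical variance $c_0^2/4$. By averaging over subsets, some $n$ of them have variance at least $c_0^2/8$. Let $X_0$ have rows $(p/s_i)^{1/2}\mathbf v_i^\top$, where the $\mathbf v_i$ are corresponding orthonormal eigenvectors.

Take $X=X_0U$ with $U$ uniform on $G$. This design satisfies (2). Moreover, $\det\mathcal I$ is the variance of the selected values $1/(1+s_i)$, which is bounded below. By construction and the invariance of the eigenspace,

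$$pI=XU^\top\Sigma UX^\top=X\Big(I+\sum_it_i\Gamma_i\Big)X^\top$$

for a vector $\mathbf t=\mathbf t(U)$ of length $c_0/2$.

Give $(\sigma_0^2,a,\boldsymbol\gamma)$ the uniform prior on $[1,2]^2\times[-c_0^2/2,c_0^2/2]^r$. Independently of $U$, draw

$$\boldsymbol\beta\sim N\Big\{0,\ p^{-1}\Big(aI+\sum_i\gamma_i\Gamma_i\Big)\Big\}.$$

By (17), the covariance is valid and $\mathbb P(\|\boldsymbol\beta\|^2\le3)\to1$. Given $U$, the law of $\mathbf y$ is unchanged by the translation

$$(\sigma_0^2,a,\boldsymbol\gamma)\mapsto(\sigma_0^2+h,\ a-h,\ \boldsymbol\gamma-h\mathbf t).$$

For a small $h=h(c_0)>0$, the prior box and its translate share at least half their volume. Every estimator, even one that knows $U$, thus errs by at least $h/2$ with probability at least $1/4$. For large fixed $\kappa$, this rules out uniform consistency. ∎

### 5.2 Examples

Sign changes fix every diagonal matrix, and cyclic shifts fix every circulant matrix. Neither group is adequate.

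Symmetry between all pairs of columns is not enough either. For a prime $p\equiv1\pmod4$, the affine permutations of $\mathbb F_p$ are 2-transitive. However, they preserve up to sign the Paley matrix, whose entries are $p^{-1/2}$ times the Legendre symbol of $i-j$. This matrix is symmetric and traceless, with $p-1$ eigenvalues equal to $\pm1$, so $\operatorname{mix}(G)\to1$.

On the other hand, fewer than $p^3$ permutations can suffice. For a prime $q=p-1$, let $\mathrm{PSL}_2(q)$ act on the projective line. Its nontrivial irreducible representations have dimension at least $(q-1)/2$ (Frobenius; see Gowers, 2008). For large $q$, a space as in (17) would therefore be fixed pointwise. By 2-transitivity, $\Gamma_1$ would be a multiple of $\mathbf 1\mathbf 1^\top-I$, and so $\|\Gamma_1\|=(p-1)^{1/2}$. This contradicts (17), so these groups are adequate.

## 6 DISCUSSION

In the proportional regime, exchangeability of the predictors gives the same rate for the residual variance as rotational invariance, up to a logarithm. The estimator does have to change, because it must use the individual columns of $X$.

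Theorem 1 concerns what is statistically possible. Its estimator involves an exhaustive search, and we provide neither an efficient algorithm nor a limiting distribution. The logarithm arises in Lemma 5, and we do not know whether it is necessary. The proofs also use Gaussian errors and $p=O(n)$.
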